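# WAVELESS SHIP FORMS OF FINITE AREA BASED ON MICHELL'S FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study thin ships whose Michell wave resistance is exactly zero. By a theorem of Krein, such a ship has infinite length if its volume is positive, and the classical examples have infinite wetted area. We show that at every speed there are nonnegative waveless hulls whose support has finite area. If $h$ is bounded and $\log h$ is Lipschitz, such a hull fits within the draft $h(x)$ if and only if $\int (1+x^2)^{-1}\log h\,dx>-\infty$. We then minimize the Dirichlet energy among waveless hulls with a given bound on the area and a given displacement. For small Froude numbers $Fr$ there is a minimizer, and its energy exceeds that of the half disc by an amount of exact order $Fr^4$. For large Froude numbers there is none. The infimum is the limit of the least total resistance as the drag coefficient $C_F$ tends to $0$. It follows that for small $Fr$, minimizing sequences of the total resistance do not sink, whatever the value of $C_F$. For a fixed small $Fr$, the length needed to do better than a deeply submerged body is of exact order $\log(1/C_F)$ as $C_F\to0$.

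## 1. Introduction

In this paper, we ask whether a ship with a finite wetted surface can move without making waves. We work in Michell's linear theory [13]. The half hull is the graph of a nonnegative function $u(x,z)$ over a region of the centre plane, and the wave resistance is an explicit quadratic form in $u$.

The classical answer is due to Krein (see [10, Chapter 6] and [8, Section 3.4]). A hull with bounded support and positive volume always makes waves. On the other hand, a product $f(x)k(z)$ makes none if $f$ contains only low frequencies. This "caravan" of ships has the same draft along its infinite length, so its wetted area and its viscous resistance are infinite. There are also compactly supported waveless functions, but they change sign and have zero volume. The survey [17] reviews further work on waveless distributions. Waveless bodies have also been studied in two-dimensional flows [5, 16], where only one wave number has to be cancelled.

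Dambrine and Pierre [6, 7] made the support of the hull an unknown of the design problem. They bounded its area, and they minimized the sum of Michell's resistance and of the Dirichlet energy, which stands for the viscous resistance. In their normalization, the best Dirichlet energy is $8\pi$ for a surface ship (a half disc) and $16\pi$ for a submerged body (a disc). For intermediate Froude numbers, their computed minimizing sequences "sink", on an interval which widens when the drag coefficient $C_F$ decreases. They proved Krein's theorem for admissible hulls with compact support. They also showed that the wave resistance tends to zero along very deep or very long hulls.

Their admissible class lies between Krein's theorem and Krein's caravan, since a support of finite area need not be bounded. Our purpose is to find out whether this class contains waveless hulls, and what they cost. This question does not seem to have been considered.

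After setting up the problem in Section 2, we show in Section 3 that waveless hulls of finite area exist at every speed. We also determine how fast their draft may decay. If $h>0$ is bounded and $\log h$ is Lipschitz, the region $|z|<h(x)$ carries an admissible waveless hull if and only if
$$\int_{\mathbb R}\frac{\log h(x)}{1+x^2}\,dx>-\infty$$
(Theorem 3.3). The reason is that Michell's amplitude is the Fourier transform of a superposition of heat flows, in which depth plays the role of time. We invert this superposition exactly on a thin layer while keeping the hull nonnegative. The criterion then follows from the Beurling–Malliavin theorem.

In Section 4, we study the least Dirichlet energy $W$ of an admissible waveless hull. We prove that
$$c\min(1,Fr^4)\le W-8\pi\le C\min(1,Fr^4),$$
where $Fr$ is the area Froude number (Theorem 4.8). The infimum is attained whenever $W<16\pi$, in particular for small $Fr$. For large $Fr$ it equals $16\pi$ and is not attained.

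In Section 5, we return to the total resistance. Its infimum increases to $W$ as $C_F$ decreases to $0$. Hence there is a Froude number, independent of $C_F$, below which minimizing sequences do not sink. The effect is also visible on ships of finite length. For a fixed small $Fr$ and for $C_F\to0$, a length of order $\log(1/C_F)$ is necessary and sufficient to stay below the sinking level $16\pi$ (Theorem 5.3).

Several of our tools are classical. The Gaussian kernel already occurs in the proof of Krein's theorem, and Lemma 3.1 is the identity behind the waveless functions of zero volume. We also use a cutting argument of the kind found in [1, 4], concentration-compactness [12], and a level set computation in the manner of [15].

## 2. Formulation of the problem

**2.1. Functional setting.** We use the nondimensional setting of [7]. Points of the plane are denoted $X=(x,z)$. The free surface is $z=0$, and the immersed hull is extended evenly in $z$. We set
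$$\Omega_u=\{u\ne0\},\qquad A(u)=|\Omega_u|,\qquad V(u)=\int_{\mathbb R^2}u,\qquad J_0(u)=\int_{\mathbb R^2}|\nabla u|^2 .$$
A *hull* is a nonnegative function $u\in H^1(\mathbb R^2)$ which is even in $z$ and has $A(u)<\infty$. The admissible class is
$$C^+=\{u \text{ hull}:\ V(u)=1,\ A(u)\le1\}.$$
We recall the Poincaré inequality $\|u\|_{L^2}^2\le CA(u)J_0(u)$.

Let $\alpha=Fr^{-2}>0$ be the Kelvin wave number. For a real function $u\in L^1(\mathbb R^2)$ which is even in $z$, we define
$$T^\alpha_u(\lambda)=\int_{\mathbb R^2}u\,e^{-i\lambda\alpha x-\lambda^2\alpha|z|}\,dX,\qquad I_\alpha(u)=\int_1^\infty|T^\alpha_u(\lambda)|^2\frac{\lambda^4}{\sqrt{\lambda^2-1}}\,d\lambda .$$
The total resistance is
$$J=J_0+J_{wave},\qquad J_{wave}=\frac{4\alpha^4}{\pi C_F}I_\alpha .$$
We treat $\alpha$ and $C_F$ as independent positive parameters. We say that $u$ is *$\alpha$-waveless* if $I_\alpha(u)=0$, that is, if $T_u^\alpha=0$ on $[1,\infty)$. We shall study
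$$W(\alpha)=\inf\{J_0(u):\ u\in C^+,\ u\text{ is $\alpha$-waveless}\}.$$

Translations are always along the $x$-axis, unless otherwise stated. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$. We write $\langle x\rangle=\sqrt{1+x^2}$ and $\hat f(\xi)=\int f e^{-i\xi x}dx$. The *spectrum* of $f$ is the support of $\hat f$.

**2.2. Heat kernel and scaling.** Let $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$. For $u$ integrable on $\{z>0\}$, we set
$$L_\alpha u=\int_0^\infty G_{z/\alpha}*u(\cdot,z)\,dz .$$
If $u$ is real and even in $z$, then
$$2\,\widehat{L_\alpha u}(\alpha\lambda)=T^\alpha_u(\lambda).\tag{2.1}$$
Thus *$u$ is $\alpha$-waveless if and only if the spectrum of $L_\alpha u$ lies in $[-\alpha,\alpha]$.* We omit the index $\alpha$ when it equals $1$.

If $u\neq0$ is a hull with $A(u)\le\alpha^2$, then $\tilde u(X)=\alpha^2u(\alpha X)/V(u)$ belongs to $C^+$, and
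$$T^\alpha_{\tilde u}=\frac{T_u}{V(u)},\qquad J_0(\tilde u)=\frac{\alpha^4J_0(u)}{V(u)^2}.\tag{2.2}$$
Consequently,
$$W(\alpha)=\inf\Big\{\frac{\alpha^4J_0(u)}{V(u)^2}:\ u\ne0\text{ is a 1-waveless hull},\ A(u)\le\alpha^2\Big\}.\tag{2.3}$$

**2.3. Some known results.** The Saint-Venant inequality (see [3] and [7, Theorem 3.1]) states that
$$A(v)^2J_0(v)\ge8\pi V(v)^2\tag{2.4}$$
for all $v\in H^1(\mathbb R^2)$ with $A(v)<\infty$. Equality holds only for multiples of translates, in any direction, of
$$p_R(X)=\frac{(R^2-|X|^2)_+}{2R}.$$
We have $A(p_R)=\pi R^2$, $V(p_R)=\pi R^3/4$, $J_0(p_R)=\pi R^2/2$ and $|\nabla p_R|\le1$. In $C^+$, the minimizers of $J_0$ are the translates of $u_0=(2-2\pi|X|^2)_+$, and $J_0(u_0)=8\pi$.

If $u\in L^1$ vanishes for $|x|>\Lambda$, then $T^\alpha_u$ is holomorphic in the sector $|\arg\lambda|<\pi/4$, and
$$|T^\alpha_u(\lambda)|\le\|u\|_{L^1}e^{\alpha\Lambda|\operatorname{Im}\lambda|}.\tag{2.5}$$
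If $u$ is also waveless, then $T_u^\alpha=0$ on $(0,\infty)$, so $V(u)=T^\alpha_u(0)=0$. This is Krein's theorem.

We need two results from harmonic analysis.

(H1) If $g\in L^1(\mathbb R)$ is nonzero and has compact spectrum, then $\int(1+x^2)^{-1}\log|g|\,dx>-\infty$ [9, Chapter III].

(H2) Let $h:\mathbb R\to(0,1]$ be such that $\log h$ is Lipschitz and $\int(1+x^2)^{-1}\log h\,dx>-\infty$. For each $\sigma>0$, there is a nonzero $F\in L^2(\mathbb R)$ with spectrum in $[-\sigma,\sigma]$ and $|F|\le h$. This is the Beurling–Malliavin theorem [2, 11].

## 3. Waveless hulls of finite area

**3.1. Inversion of $L$ on a thin layer.** We begin with an identity.

**Lemma 3.1.** *Let $w\in C^2(\{z\ge0\})$ vanish for $z\geq 1$. Assume that $w$, $\partial_xw$, $\partial_zw$ and $\partial_x^2w$ are integrable. Then $L(-\partial_zw-\partial_x^2w)=w(\cdot,0)$.*

*Proof.* The Fourier transform of the left-hand side is $-\int_0^\infty\partial_z\big(e^{-z\xi^2}\hat w(\xi,z)\big)dz=\hat w(\xi,0)$. □

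A positive function $f\in C^5(\mathbb R)$ is called *$K$-tame* if $|f^{(k)}|\le Kf$ for $1\le k\le5$. Such a function satisfies $f(y)\le e^{K|x-y|}f(x)$. Sums and positive multiples of $K$-tame functions are $K$-tame. A product of two of them is $K'$-tame, where $K'$ depends only on $K$.

**Lemma 3.2.** *For each $K\ge1$, there are constants $\varepsilon\in(0,1]$ and $C$ with the following property. Let $g$ and $h$ be $K$-tame, with $h\in L^1$, $h\le\varepsilon$ and $g/h^2$ bounded. Let $\varphi\in H^3(\mathbb R)$ be real, with*
$$|\varphi|+|\varphi'|+|\varphi''|\le\varepsilon g .$$
*Then there is a hull $s$, which vanishes for $|z|\ge h(x)$, such that*
$$Ls=g+\varphi\qquad\text{and}\qquad s+|\nabla s|\le C\big(g/h^2+|\varphi'''|\big)\ \text{ a.e.}\tag{3.1}$$

*Proof.* In this proof, $C$ depends only on $K$. We construct $s$ on $\{z\ge0\}$ and extend it evenly. Let $\chi$ be a smooth nonincreasing function on $[0,\infty)$ with $\chi(t)=1-t$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$.

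Set $w_1=g(x)\chi(z/h(x))$. This function vanishes for $z\ge h$, and by tameness
$$|\partial_x^k\partial_z^jw_1|\le Cg\,h^{-j}\qquad(k+j\le5).$$
The function $s_1=-\partial_zw_1$ is nonnegative, and it equals $g/h$ for $z\le h/2$. By Lemma 3.1,
$$Ls_1=g+r,\qquad r=L(\partial_x^2w_1).$$
For $z\le1$ we have $G_z*g\le g\int G_z(y)e^{K|y|}dy\le Cg$. Since $L$ commutes with $\partial_x$, we get
$$|r^{(k)}|\le C\int_0^\varepsilon G_z*g\,dz\le C\varepsilon g\qquad(0\le k\le3).$$

We now correct the error exactly, in the half of the layer where $s_1=g/h$. Set
$$f=\varphi-r,\qquad w_2=f(x)\chi(2z/h(x)),\qquad s_2=-\partial_zw_2-\partial_x^2w_2 .$$
Lemma 3.1 gives $Ls_2=f$. The function $s_2$ vanishes for $z\ge h/2$. Since $|f|+|f'|+|f''|\le C\varepsilon g$, we have $|s_2|\le C\varepsilon g/h$. We choose $\varepsilon$ so that $C\varepsilon\le1$. Then $s=s_1+s_2$ is nonnegative and $Ls=g+\varphi$.

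One more differentiation gives the bound in (3.1), because $|f'''|\le|\varphi'''|+Cg$. The right-hand side of this bound is square integrable on $\{|z|<h\}$, and this set has finite area. Thus $s$ is a hull. □

**3.2. A sharp form of Krein's theorem.**

**Theorem 3.3.** *Let $\alpha>0$. Let $h:\mathbb R\to(0,\infty)$ be a bounded function such that $\log h$ is Lipschitz, and set*
$$D_h=\{|z|<h(x)\},\qquad \mathcal L(h)=\int_{\mathbb R}\frac{\log h(x)}{1+x^2}\,dx .$$

(i) *If $\mathcal L(h)>-\infty$, there is an $\alpha$-waveless Lipschitz function $u\in C^+$ which vanishes outside $D_h$.*

(ii) *If $\mathcal L(h)=-\infty$, every $\alpha$-waveless function $u\in L^1\cap L^2$, of any sign, which vanishes outside $D_h$ satisfies $V(u)=0$.*

*Proof.* The assumptions are unchanged if $h$ is replaced by $\alpha h(x/\alpha)$. By (2.2), we may therefore take $\alpha=1$, provided that in (i) we construct a nonzero hull of arbitrarily small area.

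(i) Replacing $h$ by a small multiple of $h/(1+x^2)$, we may assume that $h\le1$ and $h\in L^1$. Let $M$ be the Lipschitz constant of $\log h$, and let $F$ be given by (H2) with $\sigma=1/2$. We set
$$g=|F|^2*e^{-(2M+1)\langle\cdot\rangle}.$$
This function is positive and tame, and its spectrum lies in $[-1,1]$. Moreover $g\le Ch^2$, because $h(x-y)^2\le e^{2M|y|}h(x)^2$.

Let $\eta$ be a standard mollifier. The function $h_1=\delta\exp(\eta*\log h)$ is tame with a constant independent of $\delta>0$, and $h_1\asymp\delta h$. For small $\delta$, we have $h_1\le h$, and Lemma 3.2 applies to $g$, $h_1$ and $\varphi=0$. It gives a Lipschitz hull $s$ with $Ls=g$ and $A(s)\le C\delta$. This hull is nonzero, and it is waveless by (2.1).

(ii) Assume that $V(u)\ne0$. Then $g=Lu$ is a nonzero integrable function with spectrum in $[-1,1]$. Let $\omega=h^{-1/4}$ and $H=\sup h$. Since $\log\omega$ is Lipschitz, Young's inequality gives
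$$\|\omega\,(G_z*f)\|_{L^2}\le C\|\omega f\|_{L^2}\qquad(0<z\le H).$$
Where $u(x,z)\ne0$, we have $\omega(x)\le |z|^{-1/4}$. Hence
$$\|\omega g\|_{L^2}\le C\int_0^Hz^{-1/4}\|u(\cdot,z)\|_{L^2}\,dz\le C\|u\|_{L^2}<\infty .$$
Now $\log|g|\le(\omega g)^2+\frac14\log h$. Thus $\int(1+x^2)^{-1}\log|g|\,dx=-\infty$, which contradicts (H1). □

**Remark 3.4.** The criterion does not depend on the speed. For $\beta>0$, the draft $h(x)=\exp(-|x|/\log^\beta(2+|x|))$ carries a waveless hull in $C^+$ if and only if $\beta>1$. Exponential decay at one end is enough to forbid it. The hulls in (i) have a finite wetted surface, and their slopes become arbitrarily small after multiplication by a constant, as the thin ship assumption requires.

## 4. The optimal waveless hull

**4.1. Upper bounds.** We use Lemma 3.2 to cancel the waves of a given hull. Fix a nonzero Schwartz function $F$ with spectrum in $[-1/4,1/4]$, and set $g_*=|F|^2*\langle\cdot\rangle^{-4}$. Then $g_*$ is tame, $g_*\asymp\langle x\rangle^{-4}$, and its spectrum lies in $[-1/2,1/2]$.

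Fix also a smooth function $\zeta$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $b$ be a complex function of class $C^4$ such that
$$|b^{(j)}(\lambda)|\le\beta\lambda^{-4}\qquad(\lambda\ge1/4,\ 0\le j\le4).\tag{4.1}$$
We denote by $\varphi_b$ the real function such that $2\hat\varphi_b=\zeta b$ on $[0,\infty)$. By Plancherel's theorem, $\|\langle x\rangle^4\varphi_b\|_{H^3}\le C\beta$. Hence
$$|\varphi_b|+|\varphi_b'|+|\varphi_b''|\le C\beta\langle x\rangle^{-4},\qquad\|\varphi_b\|_{H^3}\le C\beta.\tag{4.2}$$

**Proposition 4.1.** *We have $W(\alpha)\le16\pi$ for all $\alpha>0$.*

*Proof.* We use (2.3). Let $2\pi R^2<\alpha^2$. For $d\ge R$, set $v^d(x,z)=p_R(x,z-d)+p_R(x,z+d)$. Since $T_{v^d}(\lambda)=e^{-\lambda^2(d-R)}T_{v^R}(\lambda)$, the function $b=-T_{v^d}$ satisfies (4.1) with a constant $\beta_d>0$ which tends to $0$ as $d\to\infty$.

We apply Lemma 3.2 with $h=\delta\langle x\rangle^{-2}$, $g=M\beta_dg_*$ and $\varphi=\varphi_b$. Here $M$ is large, $\delta$ is small enough that $2\pi R^2+2\int h\le\alpha^2$, and neither depends on $d$. The resulting hull $s$ satisfies $T_s=b$ on $[1/2,\infty)$, so $v^d+s$ is 1-waveless. By (3.1) and (4.2), $J_0(s)\to0$ as $d\to\infty$. Since $V(v^d+s)\ge V(v^d)$, we obtain
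$$W(\alpha)\le\frac{16\pi\alpha^4}{(2\pi R^2)^2}.$$
It remains to let $2\pi R^2$ tend to $\alpha^2$. □

**Proposition 4.2.** *There is an absolute constant $C$ such that $W(\alpha)\le8\pi+C\alpha^{-2}$ for all large $\alpha$.*

*Proof.* Let $R\ge1$ and $y=y(z)=\sqrt{R^2-z^2}$. Integration in $x$ gives
$$T_{p_R}(\lambda)=\frac4{R\lambda^3}\int_0^Re^{-\lambda^2z}(\sin\lambda y-\lambda y\cos\lambda y)\,dz=-e^{i\lambda R}b(\lambda)-e^{-i\lambda R}\overline{b(\lambda)},$$
where
$$b(\lambda)=2\int_0^R\frac{\lambda y+i}{R\lambda^3}\,e^{-\lambda^2z-i\lambda(R-y)}\,dz .$$
Let $\lambda\ge1/4$. The fraction and its first four derivatives in $\lambda$ are bounded by $C\lambda^{-2}$. Since $0\le R-y\le z$, the exponential and its first four derivatives are bounded by $C(1+\lambda^2z)^4e^{-\lambda^2z}$. Hence $b$ satisfies (4.1) with $\beta$ independent of $R$.

We set
$$\omega=\langle x-R\rangle^{-2}+\langle x+R\rangle^{-2},\qquad\varphi(x)=\varphi_b(x+R)+\varphi_b(R-x),$$
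$$g=M\big(g_*(x-R)+g_*(x+R)\big),\qquad h=\varepsilon\omega/2 .$$
The functions $g$ and $h$ are $K$-tame for an absolute $K$, and $g\asymp M\omega^2$. By (4.2),
$$|\varphi|+|\varphi'|+|\varphi''|\le C\omega^2,\qquad\|\varphi\|_{H^3}\le C.\tag{4.3}$$
Lemma 3.2 therefore applies with an absolute constant $M$. It gives a hull $s$ such that
$$A(s)+J_0(s)\le C_1,\tag{4.4}$$
with $C_1$ absolute, and
$$L(p_R+s)=\Gamma,\qquad\Gamma:=Lp_R+\varphi+g .\tag{4.5}$$
Since $2\hat\varphi=-T_{p_R}$ on $[1/2,\infty)$, the spectrum of $\Gamma$ lies in $[-1/2,1/2]$. Thus $p_R+s$ is 1-waveless.

For large $\alpha$, we define $R\geq1$ by $\pi R^2+C_1=\alpha^2$, so that $A(p_R+s)\le\alpha^2$. We have $2\int|\nabla p_R\cdot\nabla s|\le A(s)+J_0(s)$. Using only (4.4), we find
$$\frac{\alpha^4J_0(p_R+s)}{V(p_R+s)^2}\le\frac{(\pi R^2+C_1)^2(\pi R^2/2+2C_1)}{(\pi R^3/4)^2}\le8\pi+\frac C{\alpha^2}.\tag{4.6}$$
The claim follows from (2.3). □

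**4.2. Concentration near the free surface.** A hull which does better than the submerged disc has a definite part of its volume near the surface.

**Lemma 4.3.** *There are absolute constants $\ell,m>0$ with the following property, where $Q=(-\ell,\ell)^2$. Let $u\in C^+$ satisfy $J_0(u)\le16\pi$. If $J_0(u)<16\pi$, or if $u$ is $\alpha$-waveless for some $\alpha$, then $\int_Qu\ge m$ after a translation of $u$.*

*Proof.* For $d>0$, let $J_d$, $A_d$ and $V_d$ be the integrals of $|\nabla u|^2$, $1_{\Omega_u}$ and $u$ over the strip $|z|<d$. Set $E(d)=J_d+A_d\le17\pi$. We claim that for a.e. $d$,
$$E(d)\le13\pi E'(d)^2+32\pi V_d.\tag{4.7}$$

For a.e. $d$, the trace $f=u(\cdot,d)$ belongs to $H^1(\mathbb R)$, and
$$E'(d)\ge2\int_{\{f>0\}}(f'^2+1)\,dx\ge4\int|f'|\,dx\ge8\max f .$$
Let $\kappa=E'(d)^2/4$. If $\kappa>1$, then (4.7) is obvious, so we assume that $\kappa\le1$. Define $v\in H^1(\mathbb R^2)$ by $v=u$ for $z>d$ and $v=(f(x)+z-d)_+$ for $z\le d$. The part $z\le d$ contributes $\int f(f'^2+2)\,dx\le\kappa/2$ to $J_0(v)+A(v)$. Hence
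$$2J_0(v)\le16\pi-J_d+\kappa,\qquad(2A(v))^2\le(1-A_d+\kappa)^2\le1-A_d+3\kappa,\qquad2V(v)\ge1-V_d .$$
By (2.4) and the inequality of arithmetic and geometric means,
$$2J_0(v)+16\pi(2A(v))^2\ge32\pi\cdot2V(v).$$
Thus $J_d+16\pi A_d\le(48\pi+1)\kappa+32\pi V_d$, which gives (4.7).

Assume now that the integral of $u$ over every translate of $Q$ is less than $m$. For $1<d<\ell$, we tile the strip $|z|<d$ with squares $S$ of side $2d$. The function $u$ vanishes on at least three quarters of $S$, so the Sobolev–Poincaré inequality gives $\|u\|_{L^2(S)}\le C\|\nabla u\|_{L^1(S)}$ with $C$ absolute. Let $E_S=\int_S(|\nabla u|^2+1_{\Omega_u})$. By the Cauchy–Schwarz inequality,
$$\int_Su\le C|\Omega_u\cap S|\,\|\nabla u\|_{L^2(S)}\le CE_S^{3/2}.$$
Since also $\int_Su\le m$, we have $\int_Su\le Cm^{1/3}E_S$. Summing over $S$ gives $V_d\le Cm^{1/3}E(d)$.

For a small absolute constant $m$, (4.7) now yields $E\le26\pi E'^2$ a.e. in $(1,\ell)$. If $E(1)>0$, then
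$$\sqrt{17\pi}\ge\sqrt{E(\ell)}\ge\frac{\ell-1}{2\sqrt{26\pi}},$$
which is false for a large absolute constant $\ell$. So $u$ vanishes for $|z|<1$. Applying (2.4) to each half of $u$, we find that $J_0(u)=16\pi$ and that each half is an extremal of (2.4). Then $u$ has compact support, and it is not waveless. This contradicts the assumptions. □

**Lemma 4.4.** *If $u\in C^+$ and $\int_Qu\ge m$, then*
$$\int_0^\infty|T^\alpha_u(\lambda)|\,d\lambda\ge\frac{\pi m}{4(\alpha\ell+2\sqrt{\alpha\ell})}.$$

*Proof.* At least half of the mass of $G_t$ lies in $|x|\le2\sqrt t$, by Chebyshev's inequality. Hence the integral of the nonnegative function $L_\alpha u$ over $|x|\le\ell+2\sqrt{\ell/\alpha}$ is at least $m/4$. On the other hand, (2.1) and Fourier inversion give $L_\alpha u\le\frac\alpha{2\pi}\int_0^\infty|T_u^\alpha|$. □

**4.3. Compactness.**

**Lemma 4.5.** *Let $u_n\in C^+$ with $J_0(u_n)\to J_\infty<16\pi$. Up to a subsequence and translations, $u_n$ converges weakly in $H^1$ to a hull $u\ne0$. Moreover, there are hulls $r_n$ with $A(r_n)\le1$ and*
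$$\|u_n-u-r_n\|_{L^1}\to0,\qquad\limsup A(r_n)\le1-A(u),\qquad\limsup J_0(r_n)\le J_\infty-J_0(u).$$

*Proof.* By Lemma 4.3, we may assume that $\int_Qu_n\ge m$. A subsequence converges weakly in $H^1$, strongly in $L^2_{loc}$ and a.e. to some $u\ne0$. By Fatou's lemma, $A(u)\le1$.

The convergence holds in measure on $\Omega_u$. So we can choose $\eta_n\to0^+$ such that $|\Omega_u\cap\{|u_n-u|>\eta_n\}|\to0$. We set $r_n=(u_n-u-\eta_n)_+$. Then $\Omega_{r_n}\subset\Omega_{u_n}$, $|\Omega_{r_n}\cap\Omega_u|\to0$ and $|\Omega_u\setminus\Omega_{u_n}|\to0$. This gives the bounds on the area. Next,
$$J_0(r_n)\le J_0(u_n-u)=J_0(u_n)-J_0(u)+o(1).$$
Finally, $|u_n-u-r_n|\le(u-u_n)_++\eta_n1_{\Omega_{u_n}}$, and the right-hand side tends to $0$ in $L^1$ by dominated convergence. □

For a fixed $\alpha$, we say that a sequence of hulls $(u_n)$ is *asymptotically waveless* if $T^\alpha_{u_n}\to0$ in $L^1(1,N)$ for all $N>1$.

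**Proposition 4.6.** *Let $u_n\in C^+$. The convergences below hold strongly in $H^1$, up to a subsequence and translations.*

(i) *If $(u_n)$ is asymptotically waveless, then $\liminf J_0(u_n)\ge W(\alpha)$. If in addition $J_0(u_n)\to W(\alpha)<16\pi$, then $u_n$ converges to an $\alpha$-waveless hull $u\in C^+$ with $J_0(u)=W(\alpha)$.*

(ii) *If $J_0(u_n)\to8\pi$, then $u_n\to u_0$.*

*Proof.* (i) Let $\widetilde W$ be the infimum of $\liminf J_0(u_n)$ over all asymptotically waveless sequences in $C^+$. It is attained, by a diagonal argument, and $8\pi\le\widetilde W\le W(\alpha)\le16\pi$.

Let $(v_n)$ be asymptotically waveless, with $A(v_n)\le1$, $\limsup A(v_n)\le a$, $V(v_n)\to V_\infty$ and $\limsup J_0(v_n)\le E<\infty$. We claim that
$$\widetilde W\,V_\infty^2\le a^{5/3}E.\tag{4.8}$$
We may assume that $V_\infty>0$. Then the numbers $\sigma_n=A(v_n)^{-1/3}\ge1$ are bounded, by (2.4). The parabolic dilations
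$$w_n(x,z)=\frac{v_n(x/\sigma_n,z/\sigma_n^2)}{\sigma_n^3V(v_n)}$$
belong to $C^+$, and they satisfy
$$T^\alpha_{w_n}(\lambda)=\frac{T^\alpha_{v_n}(\sigma_n\lambda)}{V(v_n)},\qquad J_0(w_n)\le\frac{J_0(v_n)}{\sigma_n^5V(v_n)^2}.$$
So $(w_n)$ is asymptotically waveless, and (4.8) follows.

If $\widetilde W=16\pi$, then $\widetilde W=W(\alpha)$ and we are done. Otherwise, let $(u_n)$ be any asymptotically waveless sequence in $C^+$ with $J_0(u_n)\to\widetilde W$, and apply Lemma 4.5. For $\psi\in C_c^\infty(1,\infty)$ and $v\in L^1$, we have
$$\int T^\alpha_v\psi\,d\lambda=\int v\Psi\,dX,\qquad\Psi(X)=\int\psi(\lambda)e^{-i\lambda\alpha x-\lambda^2\alpha|z|}d\lambda.\tag{4.9}$$
The function $\Psi$ decays faster than any power of $|X|$. By weak convergence, $u$ is $\alpha$-waveless. Hence $(r_n)$ is asymptotically waveless, and $V(r_n)\to1-V(u)$.

Let $a=A(u)>0$. We apply (4.8) to the constant sequence $u$ and to $(r_n)$, and we add the square roots:
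$$\widetilde W^{1/2}\le a^{5/6}J_0(u)^{1/2}+(1-a)^{5/6}\big(\widetilde W-J_0(u)\big)^{1/2}\le\big(a^{5/3}+(1-a)^{5/3}\big)^{1/2}\,\widetilde W^{1/2}.$$
This forces $a=1$ and $J_0(u)=\widetilde W$. Then (4.8) for $(r_n)$ gives $V(u)=1$. Thus $u\in C^+$ and $\widetilde W=W(\alpha)$. The gradients converge strongly in $L^2$, and so does $u_n$ by the Poincaré inequality.

(ii) By (2.4), inequality (4.8) holds with $8\pi$ in place of $\widetilde W$, without any condition on the waves. The same argument gives a strong limit $u\in C^+$ with $J_0(u)=8\pi$. This limit is a translate of $u_0$. □

**4.4. Lower bound for small speeds.** Near its ends, an almost optimal hull looks like a vertical wedge on the scale of the Kelvin wavelength. Such a wedge makes waves. This gives the following bound.

**Proposition 4.7.** *We have $\liminf_{\alpha\to\infty}\alpha^2(W(\alpha)-8\pi)>0$.*

*Proof.* Assume the contrary, and write $\alpha^2=\pi R^2$ in (2.3). We obtain numbers $R_n\to\infty$ and 1-waveless hulls $u_n$ such that
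$$A(u_n)\le\pi R_n^2,\qquad V(u_n)=\frac{\pi R_n^3}4,\qquad\delta_n:=J_0(u_n)-\frac{\pi R_n^2}2\to0 .$$

*Step 1: the slope is close to 1.* Define $\rho_n(t)\in[0,R_n]$ by $\pi\rho_n(t)^2=|\{u_n>t\}|$ for $t\geq0$. The coarea formula and the isoperimetric inequality give
$$\int\rho_n(u_n)|\nabla u_n|\ge\int_0^\infty2\pi\rho_n(t)^2dt=2V(u_n).$$
Moreover,
$$\int_{\Omega_{u_n}}\pi\rho_n(u_n)^2=\big|\{(X,Y)\in\Omega_{u_n}^2:\ u_n(Y)>u_n(X)\}\big|\le\frac{A(u_n)^2}2 .$$
Expanding the square, we obtain
$$\int_{\Omega_{u_n}}\Big(|\nabla u_n|-\frac{\rho_n(u_n)}{R_n}\Big)^2\le J_0(u_n)-\pi R_n^2+\frac{\pi R_n^2}2=\delta_n.\tag{4.10}$$
Since $V((u_n-t)_+)\ge V(u_n)-\pi R_n^2t$, inequality (2.4) for $(u_n-t)_+$ shows that $\rho_n(t)/R_n\to1$, uniformly for bounded $t$.

*Step 2: an approximate Euler–Lagrange equation.* If $A(v)\le\pi R_n^2$, then (2.4) gives
$$J_0(v)\ge\frac{8V(v)^2}{\pi R_n^4}\ge\frac{4V(v)}{R_n}-\frac{\pi R_n^2}2 .$$
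We take $v=u_n+\tau\phi$, where $\phi\in H^1$ vanishes outside $\Omega_{u_n}$, and we optimize in $\tau\in\mathbb R$. This yields
$$\Big|\int\nabla u_n\cdot\nabla\phi-\frac2{R_n}\int\phi\Big|\le\big(\delta_nJ_0(\phi)\big)^{1/2}.\tag{4.11}$$

*Step 3: passage to the limit near one end.* The functions $4R_n^{-1}u_n(\sqrt\pi R_nX)$ belong to $C^+$, and their energy tends to $8\pi$. By Proposition 4.6(ii), we may assume that they converge to $u_0$ in $H^1$. Their traces on $z=0$ then converge in $L^2(\mathbb R)$. So for large $n$, the continuous function $y\mapsto\int_y^{y+1}u_n(x,0)\,dx$ takes values larger than $1$. It tends to $0$ at infinity, so after a translation
$$\int_0^1u_n(x,0)\,dx=1 .$$

Let $B_r$ be the disc of radius $r\geq2$ centred at the origin. By (4.10), $\|\nabla u_n\|_{L^2(B_r)}\le Cr$. The Poincaré and trace inequalities then give $\|u_n\|_{L^2(B_r)}\le Cr^3$. A subsequence converges weakly in $H^1_{loc}$, strongly in $L^2_{loc}$ and a.e. to a function $U\geq0$. This limit is even in $z$, it is 1-Lipschitz by (4.10), and $\int_0^1U(x,0)\,dx=1$. The polynomial bound allows us to pass to the limit in (4.9), with $\alpha=1$:
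$$\int U\Psi\,dX=0\qquad\text{for all }\psi\in C_c^\infty(1,\infty).\tag{4.12}$$

*Step 4: identification of $U$.* Let $t>0$ be such that $|\{U=t\}|=0$, and let $\eta\in C_c^\infty(\mathbb R^2)$. We take $\phi=\eta(u_n-t)_+$ in (4.11). By Step 1, $\int\eta|\nabla u_n|^21_{\{u_n>t\}}\to\int\eta1_{\{U>t\}}$. In the limit we obtain
$$\Delta\big[(U-t)_+^2\big]=2\cdot1_{\{U>t\}}$$
in the sense of distributions. Subtracting these equations for two values $t_1<t_2$, we see that $U$ is harmonic in $\{U>t_2\}$. Thus $U$ is harmonic in $\{U>0\}$, and the equation gives $|\nabla U|=1$ there. It follows that $2|D^2U|^2=\Delta|\nabla U|^2=0$.

So $U$ is affine with slope $1$ on each component of $\{U>0\}$. By continuity, each component is the whole half-plane where the corresponding affine function is positive. One component meets the $x$-axis. It is then symmetric, so it is bounded by a vertical line. There is at most one other component, which is also bounded by a vertical line.

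Hence $U=U(x)$, and $U''$ is the sum of one or two unit Dirac masses. By (4.12), the Fourier transform of $U$ vanishes on $(1,\infty)$. But the Fourier transform of $U''$ is a nonzero entire function. This is a contradiction. □

We can now state the main result of this section.

**Theorem 4.8.** *There are absolute constants $c,C,\alpha_0>0$ such that the following hold.*

(i) *For all $\alpha>0$, we have $W(\alpha)\le16\pi$ and*
$$c\min(1,\alpha^{-2})\le W(\alpha)-8\pi\le C\min(1,\alpha^{-2}).$$

(ii) *If $W(\alpha)<16\pi$, and in particular if $\alpha$ is large, the infimum $W(\alpha)$ is attained.*

(iii) *If $\alpha\le\alpha_0$, then $W(\alpha)=16\pi$ and the infimum is not attained.*

*Proof.* Point (ii) follows from Propositions 4.2 and 4.6(i).

For (iii), let $u\in C^+$ be $\alpha$-waveless with $J_0(u)\le16\pi$. Since $|T^\alpha_u|\le1$, we have $\int_0^\infty|T_u^\alpha|\le1$. This contradicts Lemmas 4.3 and 4.4 if $\alpha$ is small. We conclude with Proposition 4.1.

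The upper bounds in (i) are Propositions 4.1 and 4.2. The lower bound holds for small and for large $\alpha$, by (iii) and Proposition 4.7. If it failed in between, we would find $\alpha_n\to\alpha\in(0,\infty)$ and $\alpha_n$-waveless hulls $u_n\in C^+$ with $J_0(u_n)\to8\pi$. By Proposition 4.6(ii), we may assume that $u_n\to u_0$ in $H^1$, hence in $L^1$. Then $u_0$ would be $\alpha$-waveless, which contradicts Krein's theorem. □

## 5. Behaviour for small drag coefficients

**5.1. The limit $C_F\to0$.** We denote by $j(\alpha,C_F)$ the infimum of $J$ over $C^+$.

**Theorem 5.1.** *For each $\alpha>0$, $j(\alpha,C_F)$ increases to $W(\alpha)$ as $C_F$ decreases to $0$.*

*Assume moreover that $W(\alpha)<16\pi$. Let $C_{F,n}\to0$, and let $u_n\in C^+$ satisfy $J(u_n)-j(\alpha,C_{F,n})\to0$, where $J$ is computed with $C_{F,n}$. Up to a subsequence and translations, $u_n$ converges strongly in $H^1$ to an $\alpha$-waveless hull $u\in C^+$ with $J_0(u)=W(\alpha)$.*

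*Proof.* The monotonicity and the inequality $j\le W$ are clear. Let $(u_n)$ be as in the statement, without any assumption on $W(\alpha)$. Since $J(u_n)$ is bounded, $I_\alpha(u_n)\to0$, so $(u_n)$ is asymptotically waveless. By Proposition 4.6(i),
$$W(\alpha)\le\liminf J_0(u_n)\le\limsup J(u_n)\le W(\alpha).$$
Thus $J_0(u_n)$ and $j(\alpha,C_{F,n})$ tend to $W(\alpha)$. The convergence of $u_n$ follows from the same proposition. □

**Corollary 5.2.** *There are absolute constants $\alpha_1$ and $C$ such that, for all $\alpha\ge\alpha_1$ and all $C_F>0$,*
$$8\pi\le j(\alpha,C_F)\le8\pi+C\alpha^{-2}<16\pi.\tag{5.1}$$
*For these parameters, minimizing sequences of $J$ do not sink: they eventually have a volume at least $m$ in a translate of $Q$.*

*Moreover, let $\alpha_n\to\infty$, let $C_{F,n}>0$ be arbitrary, and let $u_n\in C^+$ satisfy $J(u_n)-j(\alpha_n,C_{F,n})\to0$. Then $J_{wave}(u_n)\to0$, and $u_n\to u_0$ in $H^1$ up to a subsequence and translations.*

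*Proof.* We combine (2.4), the inequality $j\le W$, Proposition 4.2, Lemma 4.3 and Proposition 4.6(ii). □

The last assertion is the counterpart, without a bounding box, of the small speed limit left open in [7, Remark 4.7]. In a bounded box, no estimate like (5.1) can be uniform in $C_F$, by [7, Theorem 3.3].

**5.2. Ships of finite length.**

**Theorem 5.3.** (i) *For each $\alpha>0$, there is $c_\alpha>0$ such that the following holds for all sufficiently small $C_F$. If $u\in C^+$ satisfies $J(u)<16\pi$ and vanishes for $|x|>\Lambda$, then $\Lambda\ge c_\alpha\log(1/C_F)$.*

(ii) *There are absolute constants $\alpha_2$ and $C$ such that the following holds for $\alpha\ge\alpha_2$ and for all $C_F$ sufficiently small, depending on $\alpha$. There is a compactly supported $u\in C^+$ which vanishes for $|x|>C\alpha^{-1}\log(1/C_F)$ and satisfies $J(u)\le8\pi+C\alpha^{-2}<16\pi$.*

*Proof.* (i) In this part, the constants depend on $\alpha$. Let $T=T_u^\alpha$. By Lemmas 4.3 and 4.4, $\int_0^\infty|T|\ge\gamma$ for some $\gamma=\gamma(\alpha)\in(0,1]$. The bound on $J_{wave}(u)$ and the Cauchy–Schwarz inequality give
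$$\int_1^\infty|T|\le\eta:=CC_F^{1/2}.$$
We assume that $\eta\le\gamma/4$. Since $|T|\le1$ on $\mathbb R$, we then have $\max_{[\gamma/2,1]}|T|\ge\gamma/4$.

Fix an open rectangle $O$ which contains $[\gamma/2,2]$ and whose closure lies in the sector $|\arg\lambda|<\pi/4$. By (2.5), $|T|\le N:=e^{C\Lambda}$ on $O$, and hence $|T'|\le CN$ on $[1,2]$. Averaging over intervals of length $\eta^{1/2}$, we get $|T|\le CN\eta^{1/2}$ on $[1,2]$.

We apply the two-constants theorem [14, Section 4.3] in $O\setminus[1,2]$. It gives $|T|\le CN\eta^\theta$ on $[\gamma/2,1]$, for some $\theta=\theta(\alpha)>0$. Thus $\gamma/4\le Ce^{C\Lambda}C_F^{\theta/2}$, and (i) follows.

(ii) We modify the construction of Proposition 4.2, and we keep its notation. For $\Lambda\ge1$, we set
$$\Phi(x)=\cosh(x/\Lambda)^{-\Lambda}.$$
Since $(\log\Phi)'=-\tanh(x/\Lambda)$, this function is tame uniformly in $\Lambda$, and $e^{-|x|}\le\Phi\le1$. It tends to $1$ in $C^3_{loc}$ as $\Lambda\to\infty$, and $\Phi\le e^{-c\Lambda}$ for $|x|\ge\Lambda$. We shift the contour of integration by $\Lambda/4$ and use $|\cosh(a+ib)|\ge\cosh a\cos b$. This gives
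$$|\hat\Phi(\xi)|\le\pi\Lambda\cos(1/4)^{-\Lambda}e^{-\Lambda|\xi|/4}\le\pi\Lambda e^{-\Lambda|\xi|/6}\qquad(|\xi|\ge1/2).\tag{5.2}$$

Let $\tilde\varphi=\Phi\varphi-(1-\Phi)Lp_R$. The function $Lp_R$ belongs to $H^3$ by (4.5). For $|x|\ge2R$, it has Gaussian decay together with its derivatives. For fixed $R$, we therefore have
$$\|\cosh(2x)(1-\Phi)Lp_R\|_{H^3}\to0\qquad(\Lambda\to\infty).$$
With (4.3), this shows that for $\Lambda$ large enough, depending on $R$,
$$|\tilde\varphi|+|\tilde\varphi'|+|\tilde\varphi''|\le C\Phi\omega^2,\qquad\|\tilde\varphi'''/\Phi\|_{L^2}\le C,$$
where $C$ is absolute.

After changing the absolute constants $K$, $\varepsilon$ and $M$, we can apply Lemma 3.2 to $\Phi g$, $h$ and $\tilde\varphi$. We obtain a hull $s$ such that
$$L(p_R+s)=\Phi\Gamma,\qquad A(s)\le C,\qquad\big\|(s+|\nabla s|)/\Phi\big\|_{L^2}\le C .$$
The function $\hat\Gamma$ is bounded and supported in $[-1/2,1/2]$. By (5.2), $|T_{p_R+s}(\lambda)|\le C_R\Lambda e^{-\Lambda\lambda/12}$ for $\lambda\ge1$.

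We now truncate, and set $s_\Lambda=s\cdot\min\big(1,(\Lambda+1-|x|)_+\big)$. This hull has compact support, and it satisfies (4.4) with a new absolute constant $C_1$. Moreover,
$$\|s-s_\Lambda\|_{H^1}+\|s-s_\Lambda\|_{L^1}\le Ce^{-c\Lambda}.$$
For any $v\in H^1\cap L^1$, we have $|T_v|\le\|v\|_{L^1}$ and $|T_v(\lambda)|^2\le\lambda^{-2}\int|\hat v(\lambda,z)|^2dz$. We use the first bound on $(1,2)$ and the second on $(2,\infty)$, and we get
$$I(v)\le C\big(\|v\|_{L^1}^2+\|v\|_{H^1}^2\big).$$
It follows that $I(p_R+s_\Lambda)\le C_Re^{-c\Lambda}$, with $c$ absolute.

Finally, we define $R$ by $\pi R^2+C_1=\alpha^2$, and we take $\Lambda=2c^{-1}\log(1/C_F)$. For small $C_F$, this value is large enough for the above estimates, and $\Lambda\ge R$. Let $u\in C^+$ be obtained from $p_R+s_\Lambda$ by the scaling (2.2). It vanishes for $|x|>(\Lambda+1)/\alpha$. By (4.6), $J_0(u)\le8\pi+C\alpha^{-2}$. Furthermore, $J_{wave}(u)\le C_\alpha C_F\le\alpha^{-2}$ for small $C_F$. □

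**Remark 5.4.** We have not proved that $\{\alpha:W(\alpha)<16\pi\}$ is an interval, or that $\alpha^2(W(\alpha)-8\pi)$ has a limit as $\alpha\to\infty$. Our constants are not explicit enough to be compared with the computations in [7]. The optimal waveless hulls have infinite length by Krein's theorem, but we do not know whether they are connected or form a train of separate bodies.

## References

[1] H. W. Alt and L. A. Caffarelli. Existence and regularity for a minimum problem with free boundary. *J. Reine Angew. Math.*, 325:105–144, 1981.

[2] A. Beurling and P. Malliavin. On Fourier transforms of measures with compact support. *Acta Math.*, 107:291–309, 1962.

[3] L. Brasco, G. De Philippis, and B. Velichkov. Faber-Krahn inequalities in sharp quantitative form. *Duke Math. J.*, 164(9):1777–1831, 2015.

[4] D. Bucur. Minimization of the $k$-th eigenvalue of the Dirichlet Laplacian. *Arch. Ration. Mech. Anal.*, 206:1073–1083, 2012.

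[5] J. Dambrine, E. Noviani, and M. Pierre. Rankine-type cylinders having zero wave resistance in infinitely deep flows. *IMA J. Appl. Math.*, 85(3):343–364, 2020.

[6] J. Dambrine and M. Pierre. Regularity of optimal ship forms based on Michell's wave resistance. *Appl. Math. Optim.*, 2018.

[7] J. Dambrine and M. Pierre. Continuity with respect to the speed for optimal ship forms based on Michell's formula. Preprint hal-02871885.

[8] J. Dambrine, M. Pierre, and G. Rousseaux. A theoretical and numerical determination of optimal ship forms based on Michell's wave resistance. *ESAIM Control Optim. Calc. Var.*, 22(1):88–111, 2016.

[9] P. Koosis. *The logarithmic integral I*. Cambridge University Press, Cambridge, 1988.

[10] A. A. Kostyukov. *Theory of ship waves and wave resistance*. Effective Communications Inc., Iowa City, 1968.

[11] V. P. Havin, J. Mashreghi, and F. L. Nazarov. Beurling–Malliavin multiplier theorem: the seventh proof. *St. Petersburg Math. J.*, 17(5):699–744, 2006.

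[12] P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 1(2):109–145, 1984.

[13] J. H. Michell. The wave resistance of a ship. *Phil. Mag.*, 5(45):106–123, 1898.

[14] T. Ransford. *Potential theory in the complex plane*. Cambridge University Press, Cambridge, 1995.

[15] G. Talenti. Elliptic equations and rearrangements. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, 3(4):697–718, 1976.

[16] P. H. Trinh, S. J. Chapman, and J.-M. Vanden-Broeck. Do waveless ships exist? Results for single-cornered hulls. *J. Fluid Mech.*, 685:413–439, 2011.

[17] J. V. Wehausen. The wave resistance of ships. *Advances in Applied Mechanics*, 13:93–245, 1973.
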